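# A forbidden induced subgraph dichotomy for sum-of-squares bounds on the stability number

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every graph $H$ and every $r\ge 0$, we determine how level $r$ of the copositive hierarchy of de Klerk and Pasechnik behaves on graphs with no induced $H$. If $H$ is an induced subgraph of a four-vertex path together with $r$ isolated vertices, the level is exact by the neighborhood bound of Liu and Meng. We prove that for every other $H$ its ratio to the stability number is unbounded. The main step uses finite groups without short coset cycles. It produces, for each $k\ge2$, graphs of stability number $k$ whose complements have no short holes and whose degree-$k$ sum-of-squares bound is arbitrarily large. Hence no fixed level of Lasserre's hierarchy has bounded ratio on $2K_2$-free graphs, although these have only quadratically many maximal stable sets. For classes defined by finitely many forbidden induced subgraphs, we also characterize when a fixed copositive level is exact, and we find the limiting worst-case ratio on at most $n$ vertices at levels between $\omega(\log n)$ and $n^{1/12}$.

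## 1 Introduction

A set of vertices in a finite simple graph $G$ is *stable* if it spans no edge, and the *stability number* $\alpha(G)$ is the largest size of a stable set. We write $H\le G$ if $H$ is isomorphic to an induced subgraph of $G$. Otherwise $G$ is *$H$-free*. The disjoint union of two graphs is $G+H$, and $mG$ consists of $m$ disjoint copies of $G$. The path, cycle and complete graph on $n$ vertices are $P_n$, $C_n$ and $K_n$. A *hole* is an induced cycle of length at least four.

Attach a variable $x_v$ to each vertex, let $A_G$ be the adjacency matrix, and put
$$s_G=\sum_v x_v,\qquad Q_G=x^{\mathsf T}(I+A_G)x .$$
Following [16], we call a polynomial in $x$ *SOS* if it becomes a sum of squares under $x_v=z_v^2$. For nonempty $G$, level $r$ of the hierarchy of de Klerk and Pasechnik [6] is
$$\vartheta^{(r)}(G)=\min\{t:\ s_G^r(tQ_G-s_G^2)\text{ is SOS}\}.\tag{1}$$
The empty graph is given the value zero. These are upper bounds on $\alpha(G)$ that do not increase with $r$. Level $r$ is *exact* on $G$ if $\vartheta^{(r)}(G)=\alpha(G)$.

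Baek and Vargas [1] proved that level $\alpha(G)-1$ is always exact. Liu and Meng [16] then established the neighborhood bound conjectured by Gvozdenović and Laurent [10]. For $1\le r\le\alpha(G)$, it states that
$$\vartheta^{(r)}(G)\le r+\max_{S\in\mathcal S_r(G)}\vartheta^{(0)}(G-N_G[S]),$$
where $\mathcal S_r(G)$ is the family of stable $r$-sets and $N_G[S]$ is the closed neighborhood of $S$. Combining [16, Corollary 2] with [1] gives, for every $r\ge0$,
$$G-N_G[S]\text{ is perfect for all }S\in\mathcal S_r(G)\quad\Longrightarrow\quad\vartheta^{(r)}(G)=\alpha(G).\tag{2}$$
If $G$ is $(P_4+rK_1)$-free, then each of these remainders is $P_4$-free and hence perfect. So one forbidden induced subgraph can force exactness at a level that does not depend on $\alpha(G)$.

Which other forbidden induced subgraphs make level $r$ exact, or at least keep it within a constant factor of $\alpha(G)$?

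Laurent and Vargas [15] showed that adding isolated vertices can destroy exactness at level one. Vargas, Vera, and Dickinson [25] gave graphs that need level $\alpha(G)-1$ in the weaker hierarchy of Peña, Vera, and Zuluaga [21]. For Lasserre's hierarchy, large gaps are known on general graphs [24] and on sparse random graphs [13]. Relaxations on graphs with a forbidden induced star are studied in [3]. Our main theorem answers the question for all $H$ and $r$.

**Theorem 1** (Dichotomy)**.** *Let $H$ be a graph and $r\ge0$ an integer. If $H\le P_4+rK_1$, then level $r$ is exact on every $H$-free graph. Otherwise $\vartheta^{(r)}(G)/\alpha(G)$ is unbounded on nonempty $H$-free graphs $G$.*

For example, level one is exact on $(P_4+K_1)$-free graphs, while every fixed level has unbounded ratio on $2K_2$-free graphs. The second class is easy algorithmically. Its $n$-vertex members have $O(n^2)$ maximal stable sets [8], so $\alpha$ can be found by listing them.

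This case is the main difficulty, and we treat it for stronger relaxations. Let $\operatorname{sos}_k(G)$ be the infimum of those $t$ for which $t-s_G$ agrees, at the indicator vector of every stable set, with an SOS polynomial of degree at most $k$ in $x$. Lasserre's bound $\operatorname{las}_\ell(G)$ [14] is defined in the same way, using sums of squares of polynomials of degree at most $\ell$ in $x$. We check below that
$$\operatorname{sos}_{2\ell}(G)\le\operatorname{las}_\ell(G)\le\operatorname{sos}_\ell(G),\qquad \operatorname{sos}_{r+2}(G)\le\vartheta^{(r)}(G).\tag{3}$$

**Theorem 2** (Locally chordal lower bound)**.** *For all integers $k\ge2$ and $N\ge4$ and every $\tau>0$, there is a graph $G$ such that $\alpha(G)=k$, the complement $\overline G$ has no hole of length at most $N$, and $\operatorname{sos}_k(G)\ge\tau$.*

These graphs are $2K_2$-free, and all their induced subgraphs on at most $N$ vertices are perfect. The degree is best possible, since $\operatorname{sos}_{k+1}(G)=k$ by [1] and (3).

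To prove Theorem 2, we split a certificate into terms according to how pairs of monomials overlap. For each kind of overlap there is a simple test graph on which the corresponding terms are almost nonnegative on average. The averages can be added only if they all refer to the same distribution of cliques. We arrange this by gluing many copies of the test graphs along cliques. To keep the result finite without creating short holes, we use Otto's groups without short coset cycles [19, 20]. Related complexes without short holes were constructed by Januszkiewicz and Świątkowski [12].

Section 4 gives three further results.

- A fixed Lasserre level is exact on all $H$-free graphs if and only if $H\le P_4+rK_1$ for some $r$ (Corollary 8).
- On a class defined by finitely many forbidden induced subgraphs, some level of (1) is exact only if the hypothesis of (2) holds throughout the class for some $r$. For these classes we also find the limiting worst-case ratio on at most $n$ vertices at levels between $\omega(\log n)$ and $n^{1/12}$ (Theorem 9).
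- On $n$-vertex $H$-free graphs, level $O_{H,\varepsilon}(\log n)$ has ratio at most $1+\varepsilon$ if $H\le qP_4$ for some $q$. For all other $H$, a polynomial ratio persists to polynomial levels (Corollary 10).

## 2 Proof of the locally chordal lower bound

Write $x_S=\prod_{v\in S}x_v$, and let $J$ be the all-ones matrix. Averaging over the signs of the $z_v$ shows that the SOS polynomials of degree at most $k$ are the sums of terms $x_Af(x)^2$ with $|A|+2\deg f\le k$ [21]. This gives the first two inequalities in (3), because $x_A=x_A^2$ at indicator vectors.

The last inequality in (3) is a form of the comparison in [10]. At indicator vectors of stable sets we have $Q_G=s_G=:s$, and therefore
$$t-s=\frac{s^r(tQ_G-s^2)}{t^{r+1}}+\frac{(t-s)^2}{t}\sum_{i=0}^r\Big(\frac st\Big)^i .$$
For $t=\vartheta^{(r)}(G)$ the right-hand side is SOS of degree at most $r+2$.

Our test graphs are built from the following standard example.

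**Lemma 3.** *Fix $N\ge4$, let $n\to\infty$, and put $d=n^{1/(N+1)}$. There is a graph $R$ of girth greater than $N$ with $(1-o(1))n\le|V(R)|\le n$, average degree $(1+o(1))d$, and $\alpha(R)=O((n/d)\log n)$. Moreover, for some $1\le\sigma=O(\sqrt{d\log n})$,*
$$A_R+\sigma I\succeq0,\qquad J-A_R+\sigma I\succeq0 .\tag{4}$$

*Proof.* We use Erdős's deletion argument [7]. Take a random graph on $n$ vertices with edge probability $d/n$. With probability tending to one, all degrees are $(1+o(1))d$, the stability number is at most $3(n/d)\ln n$, and there are $o(n)$ cycles of length at most $N$. The matrix Bernstein inequality [23] also gives $\|A-(d/n)J\|=O(\sqrt{d\log n})$ for the adjacency matrix $A$. Delete one vertex from each short cycle. The norm bound passes to principal submatrices and implies (4). □

Next we describe the groups. Let $E$ be a finite set. An *$E$-set* is a finite set on which each $e\in E$ acts from the right as a permutation with $e^2=1$. An *$E$-group* is a finite group $\Gamma$ with generators indexed by $E$, each of square one. We say that $\Gamma$ *acts on* an $E$-set if every word equal to $1$ in $\Gamma$ acts trivially on it. For $\beta\subseteq E$, let $\Gamma[\beta]$ be the subgroup generated by $\beta$. A *coset of type $\beta$* is a set $g\Gamma[\beta]$, and all cosets below have this form.

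The next lemma and the method of its proof are due to Otto [19], [20, Sections 3–5]. We prove the form that we need.

**Lemma 4** (Otto)**.** *For every $E$-set $\Omega$ and every $N\ge3$, there is an $E$-group $\Gamma$ acting on $\Omega$ with the following properties.*

*(a) $\Gamma[\beta]\cap\Gamma[\gamma]=\Gamma[\beta\cap\gamma]$ for all $\beta,\gamma\subseteq E$.*

*(b) If $3\le n\le N$ and consecutive members of a cyclic sequence of $n$ cosets intersect, then some three consecutive members have a common element.*

*Proof.* A *chain* in an $E$-group consists of cosets $C_1,\dots,C_n$ of specified types $\beta_1,\dots,\beta_n$, where $1\le n\le N$, together with cosets $D_i\subseteq C_i\cap C_{i+1}$ of type $\beta_i\cap\beta_{i+1}$ for $i<n$. We require $D_{i-1}\cap D_i=\varnothing$ for $1<i<n$. The *width* of the chain is $\max_i|\beta_i|$.

The *unfolding* of the chain is obtained from the disjoint pieces $\{i\}\times C_i$ by identifying $(i,g)$ with $(i+1,g)$ for $g\in D_i$. Each point has at most two representatives, and they lie in consecutive pieces. Let $e$ send $(i,g)$ to $(i,ge)$ when $e\in\beta_i$, and let it fix the points having no such representative. This defines an $E$-set, because $D_i$ is closed under $\beta_i\cap\beta_{i+1}$.

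Suppose that a group $\Gamma$ acts on the unfolding of its one-term chain $\Gamma[\beta]$. Then
$$\Gamma[\beta]\cap\Gamma[\gamma]=\Gamma[\beta\cap\gamma]\quad\text{for every }\gamma.\tag{5}$$
Indeed, let $g$ lie in the intersection. Written as a word in $\beta$, it moves the point $1$ to $g$. Written as a word in $\gamma$, it moves $1$ into $\Gamma[\beta\cap\gamma]$.

We construct $E$-groups $\Gamma_j$ that act on $\Omega$ and on the unfoldings of their own chains of width less than $j$. Let $\Gamma_0$ be the permutation group generated by $E$ on $\Omega$. Given $\Gamma_j$, form the disjoint union of $\Gamma_j$, under right multiplication, and the unfoldings of all its chains of width at most $j$. Let $\Gamma_{j+1}$ be the permutation group generated by $E$ on this union. It maps onto $\Gamma_j$.

We claim that this map is injective on $\Gamma_{j+1}[\gamma]$ whenever $|\gamma|\le j$. Let $w$ be a word in $\gamma$ equal to $1$ in $\Gamma_j$, and let $O$ be a $\gamma$-orbit in one of the added unfoldings. We must show that $w$ fixes $O$ pointwise. If $O$ meets a piece with $\gamma\subseteq\beta_i$, then $O$ is a copy of a coset of $\Gamma_j[\gamma]$, and this is clear.

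Otherwise $O$ is a union of *fragments* $\{i\}\times g\Gamma_j[\gamma\cap\beta_i]$, each with $|\gamma\cap\beta_i|<j$. By induction, (5) applies to these types. So if a fragment in piece $i$ meets $D_i$, it does so in one coset of type $\gamma\cap\beta_i\cap\beta_{i+1}$. That coset lies in a single fragment of piece $i+1$. The same holds toward piece $i-1$. The fragments of $O$ therefore form a chain of width less than $j$, and $\gamma$ acts on $O$ as on the unfolding of that chain. The induction hypothesis proves the claim.

By the claim, a chain of width at most $j$ in $\Gamma_{j+1}$ maps to a chain in $\Gamma_j$, bijectively on each coset. The two unfoldings are isomorphic, so $\Gamma_{j+1}$ acts on both. This completes the induction. Take $\Gamma=\Gamma_{|E|+1}$. Then (a) follows from (5).

Suppose that $C_1,\dots,C_n$ violates (b). By (a), the sets $D_i=C_i\cap C_{i+1}$ for $i<n$ make it a chain. Choose $g_i\in D_i$ for $1\le i<n$, and $g_0=g_n\in C_n\cap C_1$. Write $g_{i-1}^{-1}g_i$ as a word $w_i$ in $\beta_i$. The product $w_1\cdots w_n$ equals $1$ in $\Gamma$, but it moves $(1,g_0)$ to $(n,g_0)$ in the unfolding. These points are distinct since $n\ge3$, a contradiction. □

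Lemma 4 has two consequences. First, the intersection graph of at most $N$ cosets is *chordal*, meaning that it has no hole. Second, any family of pairwise intersecting cosets has a common element. To see this, replace two members by their intersection, which is a coset by (a). It meets every other member by (b) with $n=3$, so induction applies.

We can now make all maximum cliques of a graph identically distributed inside a larger graph.

**Proposition 5.** *Let $N\ge4$, and let $B$ be a graph with clique number $k\ge2$ and no hole of length at most $N$. There is a graph $F$ with the same two properties, and a random induced embedding $\iota:B\to F$, such that $\iota(b)$ has the same distribution for every ordered $k$-clique $b$ of $B$.*

*Proof.* We begin with a set representation, as in [11]. Assign to each vertex of $B$ the set of nonedges containing it, and add private elements so that these sets become distinct and have a common positive size $q$. This exhibits $B$ as an induced subgraph of a Kneser graph $Y$, whose vertices are all $q$-subsets of the ground set and whose edges are the disjoint pairs. The permutations of the ground set form a set $\Omega$ of automorphisms of $Y$. They act transitively on its ordered $k$-cliques.

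Let $E$ consist of all pairs $e=(K_e,\{\phi,\psi\})$, where $\phi,\psi\in\Omega$ are distinct and $K_e$ is a $k$-clique contained in both $\phi(B)$ and $\psi(B)$. Let $e$ act on $\Omega$ by exchanging $\phi$ and $\psi$ and fixing everything else. Take $\Gamma$ from Lemma 4, and let $\phi_g\in\Omega$ be the image of the identity permutation under $g\in\Gamma$. For nonempty $U\subseteq V(Y)$, put
$$\Gamma_U=\Gamma[\{e:U\subseteq K_e\}],$$
and write $\Gamma_v$ for $\Gamma_{\{v\}}$. Lemma 4(a) gives $\Gamma_U=\bigcap_{v\in U}\Gamma_v$. A generator of $\Gamma_v$ exchanges two permutations whose images of $B$ both contain $v$. So the condition $v\in\phi_g(B)$ depends only on the coset $g\Gamma_v$.

The vertices of $F$ are the pairs $(v,g\Gamma_v)$ with $v\in\phi_g(B)$. We call $v$ the *label* of the vertex. Two vertices are adjacent if their labels are adjacent in $Y$ and their cosets intersect. For every $g\in\Gamma$, the map
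$$\iota_g(u)=\big(\phi_g(u),\,g\Gamma_{\phi_g(u)}\big)$$
is an induced embedding of $B$. Its image $B_g$ consists of exactly the vertices whose cosets contain $g$. The cosets of a clique have a common element, so every clique of $F$ lies in some $B_g$. Thus $F$ has clique number $k$.

Suppose that $W$ is a hole in $F$ of length at most $N$. Let $W^*$ be the intersection graph of its cosets. This graph is chordal and contains every edge of $W$. It is not complete, since otherwise $W$ would lie in some $B_g$. An edge of a clique tree of $W^*$ therefore gives distinct maximal cliques $W_1,W_2$ whose intersection $S$ is a nonempty separator of $W^*$.

Choose $g_i$ common to the cosets of $W_i$. Maximality gives $g_1\ne g_2$. If $U$ is the set of labels of $S$, then $1\ne g_1^{-1}g_2\in\Gamma_U$. Hence $\Gamma_U$ has a generator, which means that $U\subseteq K_e$ for some $e$. Since $S\subseteq B_{g_1}$, it follows that $S$ is a clique of $F$. But deleting a clique from a hole leaves it connected, so $S$ cannot separate $W^*$. Thus $F$ has no such hole.

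Finally, let $\iota=\iota_g$ with $g$ uniform in $\Gamma$. Fix an ordered $k$-clique $y$ of $F$. Let $\kappa$ be its tuple of labels and $K$ the underlying set. The cosets of $y$ intersect in a coset $C$ of $\Gamma_K$, and
$$\iota_g(b)=y\quad\Longleftrightarrow\quad g\in C\ \text{ and }\ \phi_g(b)=\kappa .$$
The generators of $\Gamma_K$ act as all the transpositions of $\Omega_K=\{\phi:K\subseteq\phi(B)\}$. So $g\mapsto\phi_g$ maps $C$ onto $\Omega_K$ with fibers of equal size. Every $\phi$ with $\phi(b)=\kappa$ lies in $\Omega_K$, and hence
$$\Pr[\iota(b)=y]=\frac{|C|}{|\Gamma|}\cdot\frac{|\{\phi\in\Omega:\phi(b)=\kappa\}|}{|\Omega_K|}.$$
By transitivity on the ordered $k$-cliques of $Y$, this does not depend on $b$. □

*Proof of Theorem 2.* Set $\lambda=2\tau$ and $\varepsilon=\exp(-9\lambda)$. By Lemma 3 and the first inequality in (4), there is a graph $R$ of girth greater than $N$ such that every family of vectors $(U_w)_{w\in V(R)}$ satisfies
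$$\frac1{|E(R)|}\sum_{ww'\in E(R)}\langle U_w,U_{w'}\rangle\ge-\varepsilon\max_w\|U_w\|^2.\tag{6}$$

For $1\le m\le k/2$, define a test graph $B_m$ as follows. Replace each vertex $w$ of $R$ by an ordered $m$-clique $V_w$, and join $V_w$ completely to $V_{w'}$ for each edge $ww'$. Then add a clique $Z_m$ of $k-2m$ vertices adjacent to all other vertices. Since $R$ has no triangle, $B_m$ has clique number $k$. A hole contains no vertex of $Z_m$ and at most one vertex of each $V_w$, so its length exceeds $N$.

Apply Proposition 5 to the disjoint union of the graphs $B_m$, and put $G=\overline F$. It remains to bound $\operatorname{sos}_k(G)$. Let $(X_1,\dots,X_k)$ have the common distribution of the tuples $\iota(b)$. This distribution is exchangeable, because $b$ can be reordered.

Define a linear functional $L$ on polynomials of degree at most $k$ by giving every monomial with support $S$ the value
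$$\frac{\lambda^{|S|}}{|S|!}\,\Pr\big[\{X_1,\dots,X_{|S|}\}=S\big].$$
Then $L(1)=1$ and $L(s_G)=\lambda$. Monomials whose support is not stable have value zero. If a polynomial vanishes at the indicators of all stable sets, then by Möbius inversion the coefficients of its monomials with any given stable support sum to zero. So $L$ vanishes on such a polynomial.

Suppose that $t$ is feasible for $\operatorname{sos}_k(G)$. Reducing with $x_v^2=x_v$, we obtain vectors $u_{A,S}$, indexed by disjoint sets with $|A|+2|S|\le k$, such that
$$t-s_G=\sum_A x_A\Big\|\sum_S u_{A,S}\,x_S\Big\|^2\tag{7}$$
at the indicators of all stable sets. If $A\cup S$ is stable, evaluation at its indicator gives $\|\sum_{S'\subseteq S}u_{A,S'}\|\le\sqrt t$. Möbius inversion now yields
$$\|u_{A,S}\|\le2^{|S|}\sqrt t\qquad(A\cup S\text{ stable}).\tag{8}$$

Expand the squares in (7). Write each pair of index sets as $C\cup S$ and $C\cup T$, where $C$ is their intersection. Applying $L$ and using exchangeability gives
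$$t-\lambda=\sum_{a+2c\le k}\frac{\lambda^{a+c}}{a!\,c!}\,\Sigma_{a,c},\qquad
\Sigma_{a,c}=\sum_{i,j=0}^{m}\frac{\lambda^{i+j}}{i!\,j!}\,\mathbb E\langle u_{A,C\cup S},u_{A,C\cup T}\rangle .\tag{9}$$
Here $m=\lfloor(k-a)/2\rfloor-c$. In the expectation, $A,C,S,T$ are the sets of entries of $(X_1,\dots,X_k)$ in any fixed disjoint blocks of positions of sizes $a,c,i,j$.

If $m=0$, then $\Sigma_{a,c}\ge0$. Otherwise we evaluate $\Sigma_{a,c}$ on the test graph $B_m$. Since $|Z_m|\ge a+c$, we may take $A$ and $C$ to be the images under $\iota$ of fixed disjoint subsets of $Z_m$. Let $S_{w,i}$ be the image of the first $i$ vertices of $V_w$, and put
$$U_w=\sum_{i=0}^m\frac{\lambda^i}{i!}\,u_{A,\,C\cup S_{w,i}} .$$
By (8), $\|U_w\|\le2^c\exp(2\lambda)\sqrt t$. For every edge $ww'$ of $R$, the set $Z_m\cup V_w\cup V_{w'}$ is a $k$-clique. Proposition 5 therefore gives $\Sigma_{a,c}=\mathbb E\langle U_w,U_{w'}\rangle$ for every such edge. Averaging over the edges and using (6), we obtain
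$$\Sigma_{a,c}\ge-\varepsilon\,4^c\exp(4\lambda)\,t .$$
Substitution in (9) gives $t-\lambda\ge-\varepsilon\exp(9\lambda)\,t=-t$. Hence $t\ge\lambda/2=\tau$. □

## 3 Proof of the dichotomy

The remaining cases of Theorem 1 come from disjoint unions. We show that a gap at level zero survives at higher levels when enough copies of a graph are taken. We use the dual form of level zero [6],
$$\vartheta^{(0)}(B)=\max\{\langle J,X\rangle:\ X\succeq0,\ X\ge0\text{ entrywise},\ \langle I+A_B,X\rangle=1\}.\tag{10}$$
The first step extends an optimal matrix to higher degree at a small cost.

**Lemma 6.** *Let $B$ have $n\ge1$ vertices, let $d\ge2$ be an integer, and let $0<\delta\le1$. Put $\theta=\vartheta^{(0)}(B)$ and $M=2^{17}n^9d^{10}\delta^{-2}$. There is a linear functional $\Lambda$, nonnegative on SOS polynomials of degree at most $d$, with*
$$\Lambda(1)=1,\quad \Lambda(s_B)\ge\frac{\theta}{1+3\delta},\quad \Lambda(Q_B)\le\theta+2\delta,\quad \Lambda(Q_Bs_B^j)\le\delta M^j\ \ (j\ge1).$$

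*Proof.* Let $X$ be optimal in (10). On polynomials of degree at most two, consider the functional
$$1\mapsto1,\qquad x_v\mapsto(X\mathbf 1)_v,\qquad x_ux_v\mapsto\theta X_{uv}.$$
It is nonnegative on monomials, and it sends $(c+a^{\mathsf T}x)^2$ to $\theta(a+c\mathbf 1/\theta)^{\mathsf T}X(a+c\mathbf 1/\theta)\ge0$. Add $\delta$ times evaluation at $0$ and $\delta$ times evaluation at $\mathbf 1/n$. Extend the sum by zero to monomials of higher degree, and call it $\Lambda_0$. Then
$$\Lambda_0(1)=1+2\delta,\quad\Lambda_0(s_B)=\theta+\delta,\quad\Lambda_0(Q_B)\le\theta+\delta,\quad\Lambda_0(s_B^2)=\theta^2+\delta\le2n^2 .$$

Regard $\Lambda_0$ as a functional in $z$ that vanishes on monomials with an odd exponent. Let $p(z)$ have degree at most $d$. Write $p_i$ for its homogeneous part of degree $i$, and $\|p_i\|$ for the largest absolute value of a coefficient of $p_i$. We have
$$\Lambda_0(p^2)=\Lambda_0\big((p_0+p_1+p_2)^2\big)+2\Lambda_0(p_0p_4+p_1p_3).$$
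Because of the two evaluations, the first term is at least $(\delta/n)(\|p_0\|^2+\|p_1\|^2)$. Comparing coefficients with those of $s_B^2$ gives $|\Lambda_0(p_ip_{4-i})|\le2n^2\|p_i\|\|p_{4-i}\|$ for $i=0,1$. Completing squares, we find
$$\Lambda_0(p^2)\ge-\frac{4n^5}{\delta}\big(\|p_3\|^2+\|p_4\|^2\big).\tag{11}$$

We compensate for this with a measure of small mass. Put $b=\sqrt M/2\ge d$. For each nonempty set $U$ of at most four vertices, take the product arcsine probability measure on $[-b,b]^U$, with the other coordinates of $z$ equal to zero. Let $\mu$ be the sum of these measures. Its mass is at most $n^4$. On its support, $s_B\le M$ and $Q_B\le M^2$.

The restriction of $p$ to the coordinates in $U$ expands in at most $(d+1)^4$ orthonormal products of the polynomials $1$ and $\sqrt2\,T_j(z_v/b)$, where $T_j$ is the Chebyshev polynomial and $1\le j\le d$. The coefficient of $y^i$ in $T_j(y)$ has absolute value at most $j^i$. So every coefficient of degree three or four in one of these products has absolute value at most $4(d/b)^3$. Cauchy–Schwarz gives
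$$\max\{\|p_3\|^2,\|p_4\|^2\}\le16(d+1)^4(d/b)^6\int p^2\,d\mu\le2^{14}d^{10}M^{-3}\int p^2\,d\mu .$$
By (11) and the choice of $M$, the functional
$$f\mapsto\Lambda_0(f)+\frac{\delta}{n^4M^2}\int f\,d\mu$$
is nonnegative on $p^2$. The integral term contributes at most $\delta$ to the value at $1$, and at most $\delta M^j$ to the value at $Q_Bs_B^j$ for $j\ge0$. Divide by the value at $1$, which lies in $[1,1+3\delta]$, to obtain $\Lambda$. □

Part (a) of the next proposition extends the isolated-vertex examples of [15], and its proof is close to the bordering argument given there.

**Proposition 7.** *Let $B$ have $n\ge1$ vertices, and let $r\ge0$.*

*(a) If $\vartheta^{(0)}(B)>\alpha(B)$, then level $r$ is not exact on $B+mK_1$ for all sufficiently large $m$.*

*(b) If $0<\delta\le1$ and $m\ge2^{19}n^9(r+2)^{11}\delta^{-2}$, then $\vartheta^{(r)}(mB)\ge(1-10\delta)\,m\,\vartheta^{(0)}(B)$.*

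*Proof.* We use Lemma 6 with $d=r+2$.

For (a), put $a=\alpha(B)$ and choose $\delta$ so small that $\Lambda(Q_B-2s_B+a)<0$. Suppose that level $r$ is exact on $B+mK_1$. Setting the variables of the added vertices to one shows that
$$(m+s_B)^r\big(m(Q_B-2s_B+a)+aQ_B-s_B^2\big)$$
is SOS. Its value under $\Lambda$ is a polynomial in $m$ with negative leading coefficient. This is impossible for large $m$.

For (b), let $L$ be the product of $m$ copies of $\Lambda$, one on each copy of $B$. Its moment matrix on monomials of degree at most $d$ in $z$ is a principal submatrix of a Kronecker product of positive semidefinite matrices. So $L$ is nonnegative on SOS polynomials of degree at most $d$.

Write $s=s_{mB}$, $h=\Lambda(s_B)\ge1/4$, and $a_j=L(s^j)$. Then $a_0=1$ and $a_1=mh$. Since $s^j(s-y)^2$ is SOS for every real $y$, we have $a_ja_{j+2}\ge a_{j+1}^2$ for $j\le r$. It follows that
$$a_{j+1}\ge mh\,a_j>0\qquad(0\le j\le r+1).$$
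Let $s'$ be the sum of the variables outside one copy of $B$. As $L$ is nonnegative on monomials of degree at most $d$, we have $L((s')^{r-j})\le a_{r-j}\le a_r(mh)^{-j}$. The hypothesis gives $m\ge4Mr$, so
$$L(s^rQ_{mB})\le ma_r\sum_{j=0}^r\binom rj\frac{\Lambda(Q_Bs_B^j)}{(mh)^j}
\le ma_r\Big(\theta+\delta+\delta\Big(1+\frac{4M}m\Big)^r\Big)\le ma_r(\theta+4\delta).$$
Every $t$ feasible in (1) satisfies $tL(s^rQ_{mB})\ge a_{r+2}\ge(mh)^2a_r$. Since $\theta\ge1$, this gives
$$t\ge\frac{m\theta}{(1+3\delta)^2(1+4\delta)}\ge(1-10\delta)m\theta.\qquad\square$$

*Proof of Theorem 1.* The first assertion follows from (2), as explained in the introduction. Assume now that $H\not\le P_4+rK_1$.

First suppose that $H\le qP_4$ for some $q$. If $H$ had at most one component with an edge and $\alpha(H)\le r+2$, it would be an induced subgraph of $P_4+rK_1$. So $2K_2\le H$ or $\alpha(H)\ge r+3$. In both cases, the graphs of Theorem 2 with $k=r+2$ and $N=4$ are $H$-free. They have stability number $r+2$, and $\vartheta^{(r)}$ is unbounded on them by (3).

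Now suppose that there is no such $q$. Then $H$ contains one of $C_3$, $C_4$, $C_5$, $K_{1,3}$, $P_5$ as an induced subgraph. Indeed, excluding $C_3$ and $K_{1,3}$ forces maximum degree at most two, and excluding the other three leaves only paths on at most four vertices.

Take $R$ from Lemma 3 with $N=5$, so that $d=n^{1/6}$. If $H$ contains one of the three cycles, put $B=R$. Otherwise put $B=\overline R$, which has stability number two and so contains neither $K_{1,3}$ nor $P_5$. All five graphs are connected, so $mB$ is $H$-free for every $m$.

After scaling, the two matrices in (4) are feasible in (10) for $\overline R$ and $R$, respectively. They give
$$\vartheta^{(0)}(\overline R)\ge(1-o(1))\frac d\sigma,\qquad\vartheta^{(0)}(R)\ge(1-o(1))\frac n{1+\sigma}.$$
For either choice of $B$, we get $\vartheta^{(0)}(B)/\alpha(B)\ge n^{1/13}$ when $n$ is large. Apply Proposition 7(b) with $\delta=1/20$ and $m=n^{21}$. For large $n$, the $H$-free graph $G=mB$ satisfies
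$$|V(G)|\le n^{22},\qquad\vartheta^{(n)}(G)\ge\tfrac12n^{1/13}\alpha(G).\tag{12}$$
Since $\vartheta^{(r)}(G)\ge\vartheta^{(n)}(G)$ for $n\ge r$, the ratio at level $r$ is unbounded. □

## 4 Conditions for exactness and approximation

Lasserre's hierarchy is stronger than (1) in the sense of (3). Even so, it is exact at a fixed level for the same forbidden graphs.

**Corollary 8.** *There is an $\ell$ with $\operatorname{las}_\ell(G)=\alpha(G)$ for all $H$-free graphs $G$ if and only if $H\le P_4+rK_1$ for some $r$.*

*Proof.* If $H\le P_4+rK_1$, then $\ell=r+2$ works by (3). Otherwise $H$ contains one of $2K_2$, $K_{1,3}$, $C_3$, $C_4$, $C_5$, by the case analysis above and the fact that $2K_2\le P_5$. Fix $\ell\ge1$. Theorem 2 with $k=2\ell$ handles $2K_2$.

For $K_{1,3}$, let $G$ be the line graph of $K_q$ with $q$ odd. It is $K_{1,3}$-free, and $\alpha(G)=(q-1)/2$. Consider the equations $x_e^2=x_e$ for the edges of $K_q$, $x_ex_f=0$ for distinct intersecting edges, and $\sum_{e\ni v}x_e=1$ for the vertices. Grigoriev [9] proved that every sum-of-squares refutation of this system has degree $\Omega(q)$. The linear equations imply $s_G=q/2$, so a level-$\ell$ certificate for any $t<q/2$ would give a refutation of degree at most $2\ell$. Hence $\operatorname{las}_\ell(G)\ge q/2>\alpha(G)$ for large $q$.

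For the three cycles, replace each edge $uv$ of this $G$ by a path $u,a,b,v$ with two new vertices. The resulting graph $G'$ has girth at least nine, and $\alpha(G')=\alpha(G)+|E(G)|$. The affine substitution $x_a=1-x_u$, $x_b=x_u$ sends indicators of stable sets of $G$ to indicators of stable sets of $G'$. It turns $s_{G'}$ into $s_G+|E(G)|$. Therefore $\operatorname{las}_\ell(G')\ge\operatorname{las}_\ell(G)+|E(G)|>\alpha(G')$. □

We return to (1) and allow several forbidden graphs. Let $\mathcal H$ be a nonempty finite family of graphs, each with at least two vertices, and let $\mathcal G$ be the class of graphs that are $H$-free for all $H\in\mathcal H$. Define
$$\rho=\sup\Big\{\frac{\vartheta^{(0)}(B)}{\alpha(B)}:\ B\text{ is nonempty and }mB\in\mathcal G\text{ for all }m\Big\}\in[1,\infty],$$
with $\rho=1$ if there is no such $B$. The next theorem gives a converse to (2) for $\mathcal G$. It also shows that the level-zero quantity $\rho$ is the limiting worst-case ratio over a wide range of levels.

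**Theorem 9.** *The following hold for every such finite family $\mathcal H$.*

*(a) Some fixed level of (1) is exact on all of $\mathcal G$ if and only if there is an $r$ such that $G-N_G[S]$ is perfect for all $G\in\mathcal G$ and $S\in\mathcal S_r(G)$.*

*(b) If $\rho<\infty$, then for every $\varepsilon>0$ there is a constant $C=C(\mathcal H,\varepsilon)$ such that $\vartheta^{(r)}(G)\le(1+\varepsilon)\rho\,\alpha(G)$ for all nonempty $G\in\mathcal G$ and all $r\ge C\ln|V(G)|$.*

*(c) If $r(n)/\log n\to\infty$ and $r(n)\le n^{1/12}$ for large $n$, then*
$$\lim_{n\to\infty}\ \max_{G\in\mathcal G,\ 1\le|V(G)|\le n}\ \frac{\vartheta^{(r(n))}(G)}{\alpha(G)}=\rho .$$

*Proof.* The condition in (a) is sufficient by (2). For necessity, let $h$ be the largest order of a member of $\mathcal H$. Suppose that $G-N_G[S]$ is imperfect for some $G\in\mathcal G$ and $S\in\mathcal S_h(G)$. By the strong perfect graph theorem [5], it has an induced subgraph $B$ equal to $C_q$ or $\overline{C_q}$, with $q\ge5$ odd. Then $B+hK_1\le G$. Every induced subgraph of $B+mK_1$ on at most $h$ vertices occurs in $B+hK_1$, so $B+mK_1\in\mathcal G$ for all $m$.

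By Proposition 7(a), it is enough to check that $\vartheta^{(0)}(B)>\alpha(B)$. Put $c=\cos(\pi/q)$. For $C_q$, take the matrix with entries $c+\cos((u-v)(q-1)\pi/q)$. For its complement, take $A_{C_q}+2cI$. After scaling, these are feasible in (10) and attain Lovász's values [17],
$$\frac{qc}{1+c}>\frac{q-1}2,\qquad 1+\frac1c>2 .$$
This proves (a).

For (b), we combine the conditioning method of [2, 22] with the removal of vertices that have heavy neighborhoods, as in [4]. Fix $0<\eta<1$. Let $G\in\mathcal G$ have $n$ vertices, let $r\ge\eta^{-2}\ln n$, and let $0<t<\vartheta^{(r)}(G)$. The cone of SOS forms of degree $r+2$ is closed. So there is a functional $L$ that is nonnegative on this cone and satisfies $L(s_G^{r+2})=1$ and $L(s_G^rQ_G)<1/t$.

The values $L(x_{v_1}\cdots x_{v_{r+2}})$ define an exchangeable random sequence of vertices $X_1,\dots,X_{r+2}$. Writing $u\simeq v$ for "equal or adjacent", we have $\Pr[X_1\simeq X_2]<1/t$. For $0\le j\le r$, condition on $Y=(X_1,\dots,X_j)$. Let $P_Y$ be the conditional distribution of $(X_{j+1},X_{j+2})$, and let $\pi_Y$ be its marginal. The matrix $P_Y$ is positive semidefinite, because $x_{v_1}\cdots x_{v_j}s_G^{r-j}$ times the square of a linear form is SOS.

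Let $h_j$ be the entropy of $X_{j+1}$ given $X_1,\dots,X_j$. By exchangeability, the mutual information of $X_{j+1}$ and $X_{j+2}$ given $Y$ equals $h_j-h_{j+1}$. These $r+1$ differences sum to at most $\ln n$. Fix a $j$ for which the difference is at most $\eta^2$. By the inequalities of Pinsker and Jensen, the expected total variation distance between $P_Y$ and $\pi_Y\otimes\pi_Y$ is at most $\eta$. Hence
$$\mathbb E\,Q_G(\pi_Y)\le\gamma^2,\qquad\text{where }\gamma=\sqrt{1/t+\eta}.\tag{13}$$
The Motzkin–Straus theorem [18] gives $Q_G(\pi_Y)\ge1/\alpha(G)$. If $t\le\eta^{-1/2}$, then (13) already yields $t\le(1+\sqrt\eta)\,\alpha(G)$.

Suppose that $t>\eta^{-1/2}$, so that $\gamma\le2\eta^{1/4}$. For each value of $Y$, delete the vertices $v$ with $\pi_Y(N_G[v])>\gamma$. By (13) and Markov's inequality, their expected total mass is at most $\gamma$.

Next process each $H\in\mathcal H$, taking its components in turn. If the current graph has an induced copy of the component, delete that copy and its neighbors. The copies found for $H$ are disjoint and have no edges between them. Since $G$ is $H$-free, we must reach a component that has no copy.

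Let $U_Y$ be the vertex set left after all $H$ are processed, and put $p=1+\sum_{H\in\mathcal H}|V(H)|$. The expected mass outside $U_Y$ is at most $p\gamma$. The graph $G[U_Y]$ excludes a component of every member of $\mathcal H$, so $mG[U_Y]\in\mathcal G$ for all $m$. Hence $\vartheta^{(0)}(G[U_Y])\le\rho\,\alpha(G)$. Applying (10) to a principal submatrix of $P_Y$ gives
$$P_Y(U_Y\times U_Y)\le\rho\,\alpha(G)\,\Pr[X_{j+1}\simeq X_{j+2}\mid Y].$$
Taking expectations, we obtain $(1-2p\gamma)\,t\le\rho\,\alpha(G)$. In both cases $t\le(1+\varepsilon)\rho\,\alpha(G)$ once $\eta$ is small in terms of $p$ and $\varepsilon$. This proves (b).

The upper bound in (c) follows from (b). For the lower bound, fix a graph $B$ from the definition of $\rho$ and any $\delta\in(0,1]$. Proposition 7(b) applies with $m=\lfloor n/|V(B)|\rfloor$ for large $n$, since $(r(n)+2)^{11}=o(n)$. If there is no such $B$, the lower bound of one is trivial. □

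**Corollary 10.** *Let $H$ have at least two vertices. If $H\le qP_4$ for some $q$, then for every $\varepsilon>0$, level $O_{H,\varepsilon}(\log n)$ of (1) has ratio at most $1+\varepsilon$ on $n$-vertex $H$-free graphs. Otherwise, for infinitely many $n$, there is an $n$-vertex $H$-free graph $G$ with $\vartheta^{(r)}(G)\ge n^{1/300}\alpha(G)$ for all $r\le n^{1/300}$.*

*Proof.* In the first case, every $B$ in the definition of $\rho$ is $P_4$-free. So $\rho=1$ by (2), and Theorem 9(b) applies. The second case follows from (12), since $22/300<1/13$. □

Two questions remain open. When $2K_2\le H\le qP_4$, the level needed for a constant ratio is unbounded and at most logarithmic in $n$, but we have not determined its growth. For Lasserre's hierarchy, Corollary 8 classifies exactness only. We do not know the full list of graphs $H$ for which a fixed Lasserre level has bounded ratio.
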